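# CSD: Cost Square Descent and the Limits of Markov Policies in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe reinforcement learning method TRC of Kim and Oh controls the second moment of the discounted cost through a surrogate built from the *cost square advantage*. This surrogate ignores the cost already incurred, so its gradient is not the gradient of the second moment. We ask what is achieved by descending it anyway. From any full-support initial policy, descent finds a stationary policy whose root-mean-square cost is at most the Lorentz $L^{2,1}$ norm of the cost of any history-dependent policy, up to a vanishing error. Consequently, if the Gaussian CVaR constraint of TRC is feasible with limit value $d$, descent meets the limit $O(d\sqrt{\ln(1/d)})$, whatever the discount factor and the number of states. These guarantees are optimal. For every bounded cost distribution, there is an environment in which no Markov policy improves on the Lorentz bound by more than a universal constant. In terms of $d$, the root-mean-square guarantee is asymptotically within $\sqrt2$ of the best possible for stationary policies. In contrast, the exact gradient can be trapped at a constant fraction of the maximum cost, however small $d$ is.

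## I. INTRODUCTION

A safe controller should avoid rare large costs as well as a large average cost. Kim and Oh [1] pursue this goal with TRC, which extends constrained policy optimization [2] to a Gaussian approximation of conditional value at risk (CVaR). The approximation involves the first two moments of the discounted cost sum. For the second moment, they construct a surrogate by averaging a cost square advantage under a doubly discounted state distribution.

Two obstacles stand in the way of a global guarantee. First, the policy sees only the current state, while the best action for a second moment depends on the cost accumulated so far. Second, the surrogate leaves out this accumulated cost too. The omission is of first order in the policy change, so a smaller trust region does not repair the update direction. This raises our question: *how safe are the policies found by descending the cost square surrogate, compared with the safest policy that remembers everything?*

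We study this descent with a Kullback–Leibler (KL) penalty and call it *cost square descent* (CSD). Its performance is governed by

$$
L(X):=\int_0^\infty\sqrt{\Pr(X>w)}\,dw. \tag{1}
$$

If some policy has discounted cost $X$, CSD finds a stationary policy with root-mean-square cost at most $L(X)$, up to a vanishing error. The argument needs neither monotone improvement nor convergence of the iterates.

The paper makes three contributions. First, we prove a global comparison inequality for the cost square advantage. It yields the guarantee above, and a joint guarantee on reward and risk when the policy may also observe time. Second, we prove matching lower bounds, which hold for the policy class and therefore for every training method. In particular, Markov policies do not approximate the optimal second moment within any constant factor, even against a competitor with one bit of memory. Third, we show that restoring the omitted term destroys the guarantee.

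## II. RELATED WORK

Work on the second moment of a cumulative cost goes back at least to Sobel [3]. We group it by its treatment of the accumulated cost: *augmentation*, *local optimization*, and *equilibrium*.

Augmentation methods add the accumulated cost to the state. Mannor and Tsitsiklis [4] show that history can help in mean-variance problems, and give hardness results and pseudopolynomial algorithms. Recent methods include those of Xia and Yu [5], Wang et al. [6], and Tangri and Calliess [7]. Augmentation can recover the optimum, but it does not tell us how much is lost by policies that see only the state.

Local optimization methods keep the original state. Tamar et al. [8] and Prashanth and Ghavamzadeh [9] optimize variance criteria and prove local convergence. Kim et al. [10] extend TRC to several constraints and prove that feasibility is restored in finite time, assuming that the constraints are convex in the policy parameters. The best previous global bound known to us is the elementary one from matching occupancy measures [11]. It exceeds the limit value $d$ by a factor of order $1/\sqrt d$ (Section III-B). We reduce this factor to order $\sqrt{\ln(1/d)}$ without a convexity assumption, and show that this order is optimal.

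Equilibrium methods let each time step optimize its own view of the future [12], [13]. A policy with nonnegative cost square advantages is an equilibrium in this sense. Equilibria are known to be suboptimal for mean-variance problems [14], and their worst-case loss has been bounded for a different inconsistency, present bias [15]. Iancu et al. [16] study approximation factors between nested and static coherent risk measures. Our first theorem is related in spirit, since it passes through a nested $L^2$ certainty equivalent.

Two proof ideas are borrowed. Running an experts algorithm at every state is due to Even-Dar et al. [17] and underlies the analysis of natural policy gradient in [18]. Our lower bound is inspired by lifted Markov chains, in which a direction bit turns diffusive motion into ballistic motion [19].

## III. BACKGROUND

### A. Constrained Markov Decision Process

We consider a constrained Markov decision process (CMDP) with finitely many states and actions and a fixed initial distribution. Rewards and costs lie in $[0,1]$ and are functions of $(s,a,s')$. The discount factor is $\gamma\in(0,1)$, and $H:=1/(1-\gamma)$.

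A general policy $\mu$ may be randomized and depend on the whole history. A *Markov* policy has the form $\pi_t(a|s)$, and it is *stationary* if it does not depend on $t$. With $c_t$ the cost at time $t$, define

$$
W_t:=\sum_{i<t}\gamma^ic_i,\qquad C_\mu:=\sum_{t\ge0}\gamma^tc_t,\qquad J_C(\mu):=\mathbb E[C_\mu],\qquad J_S(\mu):=\mathbb E[C_\mu^2].
$$

Let $J(\mu)$ be the expected discounted reward, and let $\Delta(\mu):=\max_{\mu'}J(\mu')-J(\mu)$ be the reward that $\mu$ gives up.

For a Markov policy $\pi$, let $V_t^\pi,A_t^\pi$ be the reward value and advantage at time $t$, with the discount restarted at $t$. Let $V_{C,t}^\pi,A_{C,t}^\pi$ be their cost counterparts. The cost square functions $S_{C,t}^\pi(s)$ and $S_{C,t}^\pi(s,a)$ are the conditional second moments of the discounted cost from time $t$. They satisfy

$$
S_{C,t}^\pi(s,a)=\mathbb E\big[c^2+2\gamma cV_{C,t+1}^\pi(s')+\gamma^2S_{C,t+1}^\pi(s')\,\big|\,s,a\big]. \tag{2}
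$$

The cost square advantage is $A_{S,t}^\pi(s,a):=S_{C,t}^\pi(s,a)-S_{C,t}^\pi(s)$. We drop $t$ for stationary policies.

### B. Gaussian CVaR and the Lorentz Norm

For a risk level $\alpha\in(0,1)$, let $\kappa:=\phi(\Phi^{-1}(\alpha))/\alpha$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. TRC maximizes $J$ subject to

$$
F(\mu):=J_C(\mu)+\kappa\sqrt{J_S(\mu)-J_C(\mu)^2}\le dH. \tag{3}
$$

We take $d\in(0,1)$ and study $F$ itself, with no assumption that the cost is Gaussian. Note that

$$
\min(1,\kappa)\sqrt{J_S}\le F\le\sqrt{1+\kappa^2}\,\sqrt{J_S}. \tag{4}
$$

If $\mu$ satisfies (3), the stationary policy with the same occupancy measure has $J_S\le HJ_C\le dH^2$. This is the factor $1/\sqrt d$ mentioned above.

The functional (1) is the Lorentz $L^{2,1}$ norm [20], up to normalization. It is also Wang's proportional hazard premium [21] with exponent $1/2$.

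### C. The Cost Square Surrogate

For stationary $\pi$, let $d_2^\pi(s):=(1-\gamma^2)\sum_t\gamma^{2t}\Pr(s_t=s\,|\,\pi)$. The surrogate of [1] is

$$
J_S^\pi(\pi'):=J_S(\pi)+\frac1{1-\gamma^2}\,\mathbb E_{s\sim d_2^\pi,\,a\sim\pi'}\big[A_S^\pi(s,a)\big]. \tag{5}
$$

For comparison, telescoping $W_t^2+2\gamma^tW_tV_C^\pi(s_t)+\gamma^{2t}S_C^\pi(s_t)$ with (2) gives the exact identity

$$
J_S(\pi')-J_S(\pi)=\mathbb E_{\pi'}\sum_t\Big[\gamma^{2t}A_S^\pi(s_t,a_t)+2\gamma^tW_tA_C^\pi(s_t,a_t)\Big]. \tag{6}
$$

Both terms of (6) contribute to the gradient of $J_S$. The surrogate (5) keeps only the first.

## IV. PROPOSED METHOD

We first bound the second moment of a Markov policy by its advantages along the trajectories of any competitor. We then define the update and apply the bound to the constrained problem.

### A. Global Upper Bound

Fix a reward weight $\lambda\ge0$ and define

$$
B_t^\pi:=\gamma^{2t}A_{S,t}^\pi-\lambda\gamma^tA_t^\pi.
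$$

The case $\lambda=0$ is the problem of finding a safe policy.

**Theorem 1.** *For any policy $\mu$ and any $\beta>0$, there is a function $\omega:[0,\infty)\to[1,1+1/\beta]$, determined by $\beta$ and the law of $C_\mu$, such that every Markov policy $\pi$ satisfies*

$$
J_S(\pi)+\lambda\Delta(\pi)\le(1+\beta)L(C_\mu)^2+\Big(1+\frac1\beta\Big)\lambda\Delta(\mu)-\mathbb E_\mu\sum_t\omega(W_t)B_t^\pi(s_t,a_t). \tag{7}
$$

Appendix B contains the proof. The inequality involves neither a divergence between the two policies nor the cost advantage $A_C$. Taking $\lambda=0$ and $\beta\to0$ shows that a stationary policy with $A_S^\pi\ge0$ everywhere satisfies

$$
\sqrt{J_S(\pi)}\le\inf_\mu L(C_\mu).
$$

Since $\omega$ does not depend on $\pi$, (7) can also be averaged over the iterates of an algorithm.

### B. Policy Optimization

For fixed $t$ and $s$, the values $B_t^\pi(s,\cdot)$ lie in an interval of length $b_t:=\gamma^{2t}H^2+\lambda\gamma^tH$. Given $\pi$, CSD solves

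$$
\underset{\pi'}{\text{minimize}}\quad\mathbb E_\pi\sum_t\Big[\mathbb E_{a\sim\pi'_t}B_t^\pi(s_t,a)+\frac{b_t}\eta D_{\mathrm{KL}}(\pi'_t\|\pi_t)[s_t]\Big].
$$

Algorithm 1 gives the solution. For $\lambda=0$, the objective is (5) plus a KL penalty under $d_2^\pi$, up to a constant. In this case $B_t^\pi/b_t=A_S^\pi/H^2$, so all iterates are stationary.

> **Algorithm 1: CSD**
>
> **Input:** a stationary policy $\pi^1$ with $\pi^1(a|s)\ge\pi_{\min}$, where $0<\pi_{\min}<1$; a weight $\lambda\ge0$; a number of iterations $K$.
>
> 1. Set $\eta=\sqrt{8\ln(1/\pi_{\min})/K}$.
> 2. For $k=1,\dots,K$, evaluate $\pi^k$ and set
> $$\pi_t^{k+1}(a|s)\propto\pi_t^k(a|s)\exp\big(-\eta B_t^{\pi^k}(s,a)/b_t\big).$$
> 3. Return the policy $\hat\pi\in\{\pi^1,\dots,\pi^K\}$ that minimizes $J_S+\lambda\Delta$, or equivalently $J_S-\lambda J$.

**Theorem 2.** *Let $\varepsilon_K:=H^2(H+\lambda)\sqrt{\ln(1/\pi_{\min})/(2K)}$. For every policy $\mu$,*

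$$
\frac1K\sum_{k=1}^K\big[J_S(\pi^k)+\lambda\Delta(\pi^k)\big]\le\Big(L(C_\mu)+\sqrt{\lambda\Delta(\mu)+\varepsilon_K}\Big)^2. \tag{8}
$$

*In particular, if $\lambda=0$ and some policy has $\sqrt{J_S(\mu)}\le dH$, then*

$$
\sqrt{J_S(\hat\pi)}\le dH\Big(1+\sqrt{\tfrac12\ln(1/d)}\Big)+\sqrt{\varepsilon_K}. \tag{9}
$$

The proof is in Appendix C. The bound contains neither the number of states nor a distribution mismatch coefficient.

The proof also covers estimated advantages $\hat B_t^k(s,\cdot)$ that have mean zero under $\pi_t^k(\cdot|s)$ and range at most $b_t$. It suffices to add

$$
\frac1K\sum_k\mathbb E_\mu\sum_t\big|\hat B_t^k-B_t^{\pi^k}\big|(s_t,a_t) \tag{10}
$$

to $\varepsilon_K$. For example, when $\lambda>0$ one may update only the times $t<T$, which adds at most $\gamma^TH^2(H+\lambda)$.

### C. Guarantees for the Constrained Problem

**Corollary 1.** *Suppose that a possibly history-dependent policy $\mu$ satisfies (3), and let*

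$$
\Lambda:=2+\kappa^{-1}\sqrt{\tfrac12\ln(1/d)}.
$$

*(a) If $\lambda=0$ and $K\ge H^2\ln(1/\pi_{\min})/(2d^4)$, then $\hat\pi$ is stationary and*

$$
F(\hat\pi)\le\sqrt{1+\kappa^2}\,(\Lambda+1)\,dH.
$$

*(b) Let $\bar\Delta>\Delta(\mu)$, $\delta>0$, and $\lambda=(\Lambda dH)^2/(\delta^2\bar\Delta)$. If $\varepsilon_K\le\lambda(\bar\Delta-\Delta(\mu))$, then the Markov policy $\hat\pi$ satisfies*

$$
\Delta(\hat\pi)\le(1+\delta)^2\bar\Delta,\qquad F(\hat\pi)\le\sqrt{1+\kappa^2}\,(1+1/\delta)\,\Lambda\,dH.
$$

## V. WORST-CASE ENVIRONMENTS

This section shows that the Lorentz norm is imposed by the policy class, and then compares CSD with two natural alternatives.

### A. Corridor Setup

A *staircase* consists of lengths $\ell_0,\dots,\ell_m>0$ and probabilities $1\ge P_0\ge\dots\ge P_m>0$. It describes the random variable $Y:=\sum_i\ell_i\mathbf 1\{\xi<P_i\}$, with $\xi$ uniform on $[0,1]$. Define

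$$
G_i:=\sum_{j\ge i}\ell_j\sqrt{P_j},\qquad h_i:=\frac{G_i}{\sqrt{P_i}},\qquad q_i:=1-\frac{G_{i+1}^2}{G_i^2},\qquad r_i:=\frac{G_0^2}{h_i^2},
$$

where $G_{m+1}=0$. Then $L(Y)=G_0$. We call the staircase *admissible* if $h_0\le\dots\le h_m$. In that case $1\ge P_0=r_0\ge\dots\ge r_m$.

Take an admissible staircase and an integer $n\ge2$ with $n\ell_i\ge2$ for all $i$. The environment $\mathcal M_n$ has an absorbing *safe* state and stages $0,\dots,m$. Stage $i$ is a corridor with positions $0,\dots,n$, together with a loop of $\lceil n\ell_i\rceil$ moves attached at position $n$. The agent starts at position $0$ of stage $0$ with probability $r_0$, and in the safe state otherwise. Two actions, *left* and *right*, move it along the corridor, subject to the following rules.

- **Loop.** Moving right at position $n$ enters the loop, inside which both actions advance. The last move of the loop leads to the safe state with probability $q_i$, and back to position $n$ otherwise.
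- **Exit.** Moving left at position $0$ of stage $i<m$ *exits* the stage. This leads to position $0$ of stage $i+1$ with probability $r_{i+1}/r_i$, and to the safe state otherwise. At position $0$ of stage $m$, both actions move right.
- **Slipping.** Position $x$ has *height* $x$, and loop states have height $n$. At height $x$, the chosen move is performed with probability $\theta_x:=2^{x-n-1}$. Otherwise the state is unchanged.

Let $N$ be the number of moves performed. Every performed move will carry the same cost, and all other transitions are free.

The competitor $\mu$ goes right, traverses the loop once, and, if still in the stage, goes left to the exit. It needs one bit, recording whether it has entered the loop of the current stage. It enters stage $i$ with probability $r_i\prod_{j<i}(1-q_j)=P_i$ and makes at most $n(\ell_i+3)$ moves there. Writing $\preceq$ for stochastic domination, we have under $\mu$

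$$
N/n\preceq\big(1+3/\min_i\ell_i\big)\,Y. \tag{11}
$$

A Markov policy cannot tell the outward trip from the return trip, and slipping prevents it from using the clock to do so. It must essentially either skip a loop or repeat it until it succeeds. The parameters are chosen so that the second moment of $N/n$ is then at least $G_0^2/2$, whichever stage it commits to.

### B. Results

**Theorem 3.**

*(a) Let $X\ge0$ be bounded and not almost surely zero. There are a finite CMDP with two actions and a deterministic one-bit policy $\mu$ such that $C_\mu\preceq X$, while every Markov policy $\pi$ satisfies*

$$
\sqrt{J_S(\pi)}\ge L(X)/13.
$$

*(b) For every $\epsilon>0$ and all sufficiently small $d$, there are a finite CMDP with two actions and costs in $\{0,1\}$, and a deterministic one-bit policy $\mu$, such that $\sqrt{J_S(\mu)}\le dH$, while every stationary policy $\pi$ satisfies*

$$
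\sqrt{J_S(\pi)}\ge\big(\tfrac12-\epsilon\big)\,dH\sqrt{\ln(1/d)}.
$$

Appendix D contains the proof. Part (a) allows randomized, time-dependent policies. It shows that, up to a factor of $13$, $L$ is the smallest stochastically monotone functional for which Theorem 2 can hold.

Part (b) has leading constant $1/2$, against $1/\sqrt2$ in (9). Together with (4) and Corollary 1(a), it shows that for fixed $\alpha$ the worst-case factor by which stationary policies must exceed a feasible limit is $\Theta(\sqrt{\ln(1/d)})$.

### C. Baselines

The first baseline restores the missing term of (6) and follows the exact gradient.

**Theorem 4.** *For every $\gamma\in[1/2,1)$ and $d\in(0,1)$, there is a finite CMDP whose stationary policies are parameterized by a cube $[0,1]^M$ of action probabilities, with the following properties. Some stationary policy has $\sqrt{J_S}\le dH$. For some $\zeta>0$, throughout $[0,\zeta]^M$ every partial derivative of $J_S$ is positive and $\sqrt{J_S}\ge H/50$.*

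The proof is in Appendix E. Projected gradient descent and exact natural gradient descent on tabular softmax policies move each probability against the sign of its partial derivative. Once inside this box, they never leave it. CSD started at any interior point of the same box satisfies (9).

The second baseline is the recovery step of TRC itself, which descends the combination of two surrogates approximating $F$. It has no comparable guarantee. Consider a single decision between costs $1$ and $0$, with probability $z$ on the free action. Both surrogates are exact here, and $F=1-z+\kappa\sqrt{z(1-z)}$ increases near $z=0$. From small $z$, descent therefore moves toward the costly action. For this reason CSD uses the cost square surrogate alone as its risk term.

## VI. CONCLUSIONS

Although the cost square surrogate does not have the gradient of the second moment, descending it gives a global guarantee against all history-dependent policies. The guarantee is expressed by the Lorentz $L^{2,1}$ norm and is optimal for Markov policies up to a universal constant. The exact gradient has no such guarantee.

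Our results concern tabular updates, and they bound the risk of the returned policy, not of every iterate. The factor $\sqrt2$ between (9) and Theorem 3(b) remains open, as does the extension of Theorem 3(b) to time-dependent policies.

## APPENDIX

### A. Preliminary

**Lemma 1.** *If $0\le X\le H$, $a\ge0$, and $0<d<1$, then*

$$
L(X)\le a+dH+\|(X-a)_+\|_2\sqrt{\tfrac12\ln(1/d)}.
$$

*Proof.* The interval $[0,a+dH]$ contributes at most $a+dH$ to (1). By the Cauchy–Schwarz inequality, the rest is

$$
\int_{dH}^H\sqrt{\Pr(X-a>w)}\,dw\le\Big(\int_0^\infty2w\Pr(X-a>w)\,dw\Big)^{1/2}\Big(\int_{dH}^H\frac{dw}{2w}\Big)^{1/2}.\qquad\blacksquare
$$

**Lemma 2.** *Fix $T>0$. In $\mathcal M_n$, let $\mathcal B$ be the event that, within its first $\lfloor Tn\rfloor$ moves, the agent reaches position $n$ of some stage and later exits that stage. Every Markov policy satisfies*

$$
\Pr(\mathcal B)\le\epsilon_n:=\frac{8T}{\ln n}+\frac m{\sqrt n}.
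$$

*Proof.* Fix a stage $i<m$. For $1\le x\le n$, let $E_x$ be the event that the agent exits this stage after visiting its position $x$, and let $E_{n+1}=\emptyset$. Let $\mathcal U_x$ be the set of states of this stage with height at least $x$, and let $\tau_x$ be the number of time steps spent in $\mathcal U_x$. We claim that

$$
\mathbb E\big[(1-\theta_x)^{\tau_x};E_x\big]\le\Pr(E_x\setminus E_{x+1}). \tag{12}
$$

Take a state sequence in $E_x$, stopped just after the exit. *Flatten* it by replacing every state of $\mathcal U_x$ with position $x$. Each sojourn in $\mathcal U_x$ begins and ends at position $x$. Hence the result $\bar s$ belongs to $E_x\setminus E_{x+1}$ and has the same $\tau_x$.

Under a Markov policy, the states form a time-inhomogeneous Markov chain. Flattening changes neither the endpoints nor the time of any transition that is not internal to a sojourn. Let $\Pi(\bar s)$ be the product of the probabilities of these transitions and the initial probability.

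The possible paths inside each sojourn have total probability at most one. So the sequences that flatten to $\bar s$ have total probability at most $\Pi(\bar s)$. The sequence $\bar s$ itself has probability at least $\Pi(\bar s)(1-\theta_x)^{\tau_x}$, since all its internal transitions are slips. Summing over $\bar s$ proves (12).

The events on the right of (12) are disjoint and $E_n\subseteq E_x$. Therefore

$$
\mathbb E\Big[\sum_{x=1}^n(1-\theta_x)^{\tau_x};E_n\Big]\le1. \tag{13}
$$

Let $\Theta$ be the sum of $\theta_{\mathrm{height}(s_t)}$ over the times $t$ at which the agent is outside the safe state and has made fewer than $\lfloor Tn\rfloor$ moves. Each summand is the conditional probability of a move, so $\mathbb E\Theta\le Tn$. By Markov's inequality,

$$
\Pr\big(\Theta>\tfrac18n\ln n\big)\le8T/\ln n.
$$

Suppose that stage $i$ witnesses $\mathcal B$ and that $\Theta\le\frac18n\ln n$. Since $\sum_{x\le y}\theta_x\le2\theta_y$, we have $\sum_x\theta_x\tau_x\le2\Theta$. Using $1-\theta\ge e^{-2\theta}$ on $[0,1/2]$ and Jensen's inequality,

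$$
\sum_{x=1}^n(1-\theta_x)^{\tau_x}\ge n\exp\Big(-\frac2n\sum_x\theta_x\tau_x\Big)\ge ne^{-4\Theta/n}\ge\sqrt n.
$$

By (13), this case has probability at most $1/\sqrt n$. A union bound over $i<m$ finishes the proof. $\blacksquare$

**Lemma 3.** *Let $Z_i$ be geometric on $\{1,2,\dots\}$ with success probability $q_i$. For every nondecreasing $\psi\ge0$, every $T>0$, and every Markov policy in $\mathcal M_n$,*

$$
\mathbb E\,\psi\big(\min(N/n,T)\big)\ge\min_ir_i\,\mathbb E\,\psi\big(\min(\ell_iZ_i,T)\big)-\psi(T)\epsilon_n. \tag{14}
$$

*Moreover, for every $i$,*

$$
r_i\,\mathbb E(\ell_iZ_i)^2\ge G_0^2/2. \tag{15}
$$

*Proof.* Let $a_i$ be the probability of entering stage $i$ without having visited position $n$ of an earlier stage. Let $D_i$ be the event that this happens and that the agent does not exit stage $i$ before visiting its position $n$. The events $D_i$ are disjoint, and

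$$
a_0=r_0,\qquad a_{i+1}=\big(a_i-\Pr(D_i)\big)\frac{r_{i+1}}{r_i},\qquad a_m=\Pr(D_m).
$$

Hence $\sum_i\Pr(D_i)/r_i=1$.

Draw the loop outcomes in advance, and realize $Z_i$ as the index of the first successful traversal in stage $i$. Then $Z_i$ is independent of $D_i$. If $N<Tn$, the agent almost surely reaches the safe state. On $D_i\setminus\mathcal B$, it can then do so only through the loop of stage $i$, which gives $N\ge n\ell_iZ_i$.

Thus $N/n\ge\min(\ell_iZ_i,T)$ almost surely on $D_i\setminus\mathcal B$, and the left side of (14) is at least

$$
\sum_i\Pr(D_i)\,\mathbb E\,\psi\big(\min(\ell_iZ_i,T)\big)-\psi(T)\Pr(\mathcal B).
$$

Lemma 2 and $\sum_i\Pr(D_i)/r_i=1$ give (14). For (15), use $\mathbb EZ_i^2=(2-q_i)/q_i^2$ and $\ell_i\sqrt{P_i}=G_i-G_{i+1}$:

$$
r_i\ell_i^2\,\frac{2-q_i}{q_i^2}=G_0^2\,\frac{G_i^2+G_{i+1}^2}{(G_i+G_{i+1})^2}\ge\frac{G_0^2}2.\qquad\blacksquare
$$

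### B. Proof of Theorem 1

Let $V^*,Q^*$ be the optimal reward value functions, and let $e(s,a):=V^*(s)-Q^*(s,a)\ge0$. Telescoping gives $\mathbb E_\mu\sum_t\gamma^te(s_t,a_t)=\Delta(\mu)$. Along a trajectory of $\mu$, define

$$
U_t:=\gamma^{2t}S_{C,t}^\pi(s_t)+\lambda\gamma^t\big(V^*(s_t)-V_t^\pi(s_t)\big),\qquad x_t:=\gamma^tc_t=W_{t+1}-W_t.
$$

Then $\mathbb EU_0=J_S(\pi)+\lambda\Delta(\pi)$, and $U_t\to0$ uniformly. Since $V^*\ge V_t^\pi$ and $(V_{C,t}^\pi)^2\le S_{C,t}^\pi$, we have $\gamma^tV_{C,t}^\pi(s_t)\le\sqrt{U_t}$.

Let $\mathbb E_t$ denote expectation given the history through $(s_t,a_t)$. By (2) and the Bellman equations for the reward,

$$
\begin{aligned}
U_t+B_t^\pi(s_t,a_t)&=\lambda\gamma^te(s_t,a_t)+\mathbb E_t\big[x_t^2+2x_t\gamma^{t+1}V_{C,t+1}^\pi(s_{t+1})+U_{t+1}\big]\\
&\le\lambda\gamma^te(s_t,a_t)+\mathbb E_t\Big[\big(x_t+\sqrt{U_{t+1}}\big)^2\Big].
\end{aligned} \tag{16}
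$$

Write $L=L(C_\mu)$. If $L=0$, then every $x_t$ vanishes almost surely, and summing (16) proves (7) with $\omega=1$. Otherwise, define

$$
g(w):=\sqrt{\Pr(C_\mu>w)},\qquad G(w):=\beta L+\int_w^\infty g,\qquad\omega(w):=\frac{G(0)}{G(w)}.
$$

Since $\beta L\le G\le G(0)=(1+\beta)L$, the function $\omega$ has the stated range.

Almost surely $W_{t+1}\le\operatorname{ess\,sup}C_\mu$, so $g>0$ on $[0,W_{t+1})$. Write $x_t=\int_{W_t}^{W_{t+1}}dw$ and note that $G(W_t)=\int_{W_t}^{W_{t+1}}g+G(W_{t+1})$. The Cauchy–Schwarz inequality gives

$$
\big(x_t+\sqrt{U_{t+1}}\big)^2\le G(W_t)\left(\int_{W_t}^{W_{t+1}}\frac{dw}{g(w)}+\frac{U_{t+1}}{G(W_{t+1})}\right).
$$

Substitute this into (16), divide by $G(W_t)$, take expectations, and sum over $t$. The terms $U_t/G(W_t)$ telescope, leaving

$$
\frac{\mathbb EU_0}{G(0)}+\mathbb E_\mu\sum_t\frac{B_t^\pi(s_t,a_t)}{G(W_t)}\le\mathbb E\int_0^{C_\mu}\frac{dw}{g(w)}+\frac{\lambda\Delta(\mu)}{\beta L}.
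$$

By Tonelli's theorem, the first term on the right is $\int_{\{g>0\}}g^2/g=L$. Multiplying by $G(0)=(1+\beta)L$ gives (7). $\blacksquare$

### C. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $t$ and $s$. The function $B_t^{\pi^k}(s,\cdot)/b_t$ has mean zero under $\pi_t^k(\cdot|s)$ and range at most one. By Hoeffding's lemma, the normalizing sum in Algorithm 1 is at most $e^{\eta^2/8}$. For every $a$, therefore,

$$
0\ge\ln\pi_t^{K+1}(a|s)\ge\ln\pi_{\min}-\frac\eta{b_t}\sum_{k=1}^KB_t^{\pi^k}(s,a)-\frac{K\eta^2}8.
$$

With the chosen $\eta$, this becomes

$$
-\frac1K\sum_kB_t^{\pi^k}(s,a)\le b_t\sqrt{\frac{\ln(1/\pi_{\min})}{2K}}. \tag{17}
$$

Average (7) over $\pi^1,\dots,\pi^K$. The weight $\omega$ is the same for all iterates, it lies in $[1,1+1/\beta]$, and $\sum_tb_t\le H^2(H+\lambda)$. So the left side of (8) is at most

$$
(1+\beta)L(C_\mu)^2+(1+1/\beta)\big(\lambda\Delta(\mu)+\varepsilon_K\big).
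$$

The infimum over $\beta>0$ is the right side of (8). Lemma 1 with $a=0$ then gives (9).

With estimated advantages, (17) holds for $\hat B_t^k$. Replacing these estimates by $B_t^{\pi^k}$ in the average of (7) costs at most $(1+1/\beta)$ times (10). $\blacksquare$

*Proof of Corollary 1.* By (3), $C_\mu$ has mean at most $dH$ and standard deviation at most $dH/\kappa$. Lemma 1 with $a=J_C(\mu)$ gives $L(C_\mu)\le\Lambda dH$.

In (a), $\varepsilon_K\le(dH)^2$, so (8) gives $\sqrt{J_S(\hat\pi)}\le(\Lambda+1)dH$. In (b), (8) gives

$$
J_S(\hat\pi)+\lambda\Delta(\hat\pi)\le(1+1/\delta)^2(\Lambda dH)^2=(1+\delta)^2\lambda\bar\Delta,
$$

and both terms on the left are nonnegative. In each case, (4) completes the proof. $\blacksquare$

### D. Proof of Theorem 3

*Part (a).* We first find an admissible staircase below $X$. Let

$$
x_j:=\inf\{w\ge0:\Pr(X>w)\le4^{-j}\},\qquad j\ge0.
$$

Then $x_0=0$, $x_j\uparrow\operatorname{ess\,sup}X$, and

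$$
L(X)\le\sum_{j\ge1}2^{-(j-1)}(x_j-x_{j-1})=\sum_{j\ge1}2^{-j}x_j. \tag{18}
$$

Let $j_0$ be the first index with $x_j>0$, and let $j_{i+1}$ be the first index with $x_j\ge3x_{j_i}$. Since $X$ is bounded, this sequence ends at some $j_m$. Set

$$
w_i=x_{j_i},\qquad w_{-1}=0,\qquad\ell_i=w_i-w_{i-1},\qquad P_i=4^{-j_i}.
$$

For $w<w_i$ we have $\Pr(X>w)>P_i$, so $Y\preceq X$. Also $\ell_i\ge2w_i/3$, so grouping the terms of (18) gives

$$
L(X)\le\sum_i6w_i2^{-j_i}\le9G_0.
$$

Finally, $\ell_{i+1}\ge2\ell_i$ and $P_{i+1}\le P_i/4$ imply admissibility:

$$
h_i=\ell_i+\sqrt{P_{i+1}/P_i}\;h_{i+1}\le\tfrac12\ell_{i+1}+\tfrac12h_{i+1}\le h_{i+1}.
$$

Build $\mathcal M_n$ from the lengths $\nu\ell_i$, where $\nu=300/\ell_0$. Charge $1/(1.01\nu n)$ per move, which is at most one for large $n$. By (11), $C_\mu\preceq Y\preceq X$ for every $\gamma$.

Let $\epsilon>0$. Apply Lemma 3 with $\psi(x)=x^2$, choosing first $T$ and then $n$ large. Every Markov policy then satisfies

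$$
\mathbb E\big[\min(N/n,T)^2\big]\ge(1-\epsilon)\nu^2G_0^2/2.
$$

It remains to account for discounting. Let $\tau$ be the time of move number $\min(N,\lceil Tn\rceil)$, with $\tau=0$ if $N=0$. Outside the safe state, each step performs a move with probability at least $\theta_0$. Hence $\mathbb E\tau\le\lceil Tn\rceil/\theta_0$ under every policy. Since $1.01\nu C_\pi\ge\gamma^\tau\min(N/n,T)$,

$$
(1.01\nu)^2J_S(\pi)\ge\mathbb E\big[\min(N/n,T)^2\big]-2(1-\gamma)T^2\,\mathbb E\tau.
$$

For $\gamma$ close enough to one, the right side is at least $(1-2\epsilon)\nu^2G_0^2/2$ for all Markov $\pi$. Because $1.01\cdot9\sqrt2<13$, a small enough $\epsilon$ proves (a).

*Part (b).* Fix $u\ge1$, and let $z=1+1/u$, $\nu=3u$, and $m=\lfloor\ln(1/d)/\ln z\rfloor$. Take

$$
P_i=z^{-2i},\qquad\ell_i=\nu z^i\quad(i<m),\qquad\ell_m=\nu uz^m.
$$

Then $G_i=\nu(m-i+u)$ and $h_i=z^iG_i$. The staircase is admissible because $z(j+u)\ge j+u+1$ for $j\ge0$. Since $\sum_{j<i}\ell_j\le\nu uz^i$,

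$$
\mathbb EY^2=\sum_iP_i\ell_i\Big(\ell_i+2\sum_{j<i}\ell_j\Big)\le\nu^2v,\qquad v:=m(2u+1)+3u^2.
$$

Remove slipping from $\mathcal M_n$ and charge one per move. Slips are independent of the chosen action, so their removal does not change the law of $N$ under $\mu$ or under any stationary policy. Thus (11) remains valid, and so does Lemma 3 for stationary policies.

Choose $\gamma$ so that $H=n\bar H$, where $\bar H:=z\nu\sqrt v/d$ does not depend on $n$. The discounted cost is $H(1-\gamma^N)$, which lies between $H(1-e^{-N/H})$ and $N$. By (11),

$$
\sqrt{J_S(\mu)}\le nz\nu\sqrt v=dH.
$$

For stationary $\pi$, we have $J_S(\pi)\ge n^2\,\mathbb E\psi(N/n)$, where

$$
\psi(x):=\bar H^2\big(1-e^{-x/\bar H}\big)^2\ge x^2e^{-x/\bar H}\ge x^2-x^3/\bar H.
$$

To control the cubic term, note that

$$
\mathbb EZ_i^3=\frac{6-6q_i+q_i^2}{q_i^3}\le\frac3{q_i}\,\mathbb EZ_i^2.
$$

Also $q_i\ge1-G_{i+1}/G_i=\ell_i/h_i$, so $\ell_i/q_i\le h_m=\nu uz^m\le\nu u/d$. For $d$ small enough that $\sqrt v>4u$, (15) gives

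$$
r_i\,\mathbb E\psi(\ell_iZ_i)\ge\Big(1-\frac{3u}{\sqrt v}\Big)\frac{G_0^2}2.
$$

Choose first $T$ and then $n$ large in (14). Every stationary policy then satisfies

$$
\frac{J_S(\pi)}{(dH)^2}\ge\Big(1-\frac{4u}{\sqrt v}\Big)\frac{(m+u)^2}{2z^2v}=\big(1-o(1)\big)\frac{\ln(1/d)}{2z^2(2u+1)\ln z}
$$

as $d\to0$ with $u$ fixed. The last denominator tends to $4$ as $u\to\infty$. Choosing $u$ large in terms of $\epsilon$ proves (b). $\blacksquare$

### E. Proof of Theorem 4

Let $x_j=2^{-2^j}/20$ and $p_j=5x_j^2$, so that $x_0=1/40$ and $x_{j+1}=4p_j$. To *pay $x$* means to enter an absorbing state and incur cost $x$ on that transition and on every later one. The discounted total is then $xH$.

Consider the chain

$$
u_0\to v_0\to u_1\to\dots\to v_{m-1}\to u_m.
$$

At each of the first $M=2m$ states, the agent either continues at no cost or stops. At $u_m$ it must stop. Stopping at $u_j$ pays $x_j$. Stopping at $v_j$ pays $1$ with probability $p_j$ and pays $0$ otherwise.

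Fix $t$ with $\gamma^t\le1/2$. For each $j<m$, add an entrance path of $t$ unit-cost steps, without choices, that ends at $v_j$. The agent starts at $u_0$ with probability $1-\epsilon$. The remaining probability is spread evenly over $u_1,\dots,u_{m-1}$ and the starts of the entrance paths.

Parameterize stationary policies by their probabilities of continuing. Then $J_S$ is a polynomial on $[0,1]^M$. Always continuing gives $J_S\le(x_m^2+\epsilon)H^2$. Choose $m$ and $\epsilon\in(0,1/10]$ so that this is at most $(dH)^2$.

At the origin, the agent always stops, and

$$
\sqrt{J_S}\ge J_C\ge(1-\epsilon)H/40>H/50.
$$

Under this policy, each $u_j$ with $j<m$ is visited with positive probability and only at time $0$. By (6), the corresponding partial derivative is a positive multiple of

$$
\gamma^2p_j-x_j^2\ge x_j^2/4>0.
$$

Each $v_j$ is visited with positive probability and only at time $t$, with $W_t=(1-\gamma^t)H$. Put $w=(1-\gamma^t)/\gamma^t\ge1$. By (6) and $\gamma x_{j+1}\ge2p_j$, the corresponding partial derivative is a positive multiple of

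$$
\gamma^2x_{j+1}^2-p_j+2w(\gamma x_{j+1}-p_j)\ge p_j>0.
$$

By continuity, the positivity of all partial derivatives and the bound $\sqrt{J_S}>H/50$ persist on some box $[0,\zeta]^M$. $\blacksquare$

## REFERENCES

[1] D. Kim and S. Oh, "TRC: Trust region conditional value at risk for safe reinforcement learning," *IEEE Robotics and Automation Letters*, 2022. arXiv:2312.00344.

[2] J. Achiam, D. Held, A. Tamar, and P. Abbeel, "Constrained policy optimization," *ICML*, 2017.

[3] M. J. Sobel, "The variance of discounted Markov decision processes," *Journal of Applied Probability*, vol. 19, 1982.

[4] S. Mannor and J. N. Tsitsiklis, "Mean-variance optimization in Markov decision processes," *ICML*, 2011.

[5] L. Xia and Z. Yu, "Mean-variance optimization and algorithm for finite-horizon Markov decision processes," arXiv:2507.22327, 2025.

[6] K. Wang, D. Liang, N. Kallus, and W. Sun, "A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents," *ICML*, 2025.

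[7] R. Tangri and J.-P. Calliess, "Cantelli constrained policy optimization," arXiv:2601.22993, 2026.

[8] A. Tamar, D. Di Castro, and S. Mannor, "Policy gradients with variance related risk criteria," *ICML*, 2012.

[9] L. A. Prashanth and M. Ghavamzadeh, "Actor-critic algorithms for risk-sensitive MDPs," *NeurIPS*, 2013.

[10] D. Kim, K. Lee, and S. Oh, "Trust region-based safe distributional reinforcement learning for multiple constraints," *NeurIPS*, 2023.

[11] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[12] T. Björk and A. Murgoci, "A theory of Markovian time-inconsistent stochastic control in discrete time," *Finance and Stochastics*, vol. 18, 2014.

[13] N. S. Lesmana and C. S. Pun, "A subgame perfect equilibrium reinforcement learning approach to time-inconsistent problems," arXiv:2110.14295, 2021.

[14] N. Bäuerle and A. Jaśkiewicz, "Time-consistency in the mean-variance problem: A new perspective," arXiv:2301.11218, 2023.

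[15] J. Kleinberg, S. Oren, and M. Raghavan, "Planning problems for sophisticated agents with present bias," *ACM EC*, 2016.

[16] D. A. Iancu, M. Petrik, and D. Subramanian, "Tight approximations of dynamic risk measures," *Mathematics of Operations Research*, vol. 40, 2015.

[17] E. Even-Dar, S. M. Kakade, and Y. Mansour, "Online Markov decision processes," *Mathematics of Operations Research*, vol. 34, 2009.

[18] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *Journal of Machine Learning Research*, vol. 22, 2021.

[19] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Annals of Applied Probability*, vol. 10, 2000.

[20] G. G. Lorentz, "Some new functional spaces," *Annals of Mathematics*, vol. 51, 1950.

[21] S. Wang, "Insurance pricing and increased limits ratemaking by proportional hazards transforms," *Insurance: Mathematics and Economics*, vol. 17, 1995.
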